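\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tr}{^{\mathsf{T}}}

\title{A Short Proof of the Spherical Barrier for Equal-Speed Reach-Avoid Differential Games in Three-Dimensional Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the differential game in which several pursuers guard a half-space of $\mathbb{R}^3$ against one evader. All players have simple motion and equal speed, and capture means coincidence. The pursuers may react to the evader's current control, and they win by keeping it off the boundary plane. Yan, Shi and Zhong showed that, for three pursuers whose projections onto that plane are not collinear, the barrier is the part of a sphere above the triangle of the projections. We give a short, self-contained proof with explicit strategies for both teams. Each pursuer moves as a mirror image of the evader, and one linear identity at the center of the sphere gives the barrier and both winning subspaces. The same identity, with a standard fact from linear programming, solves the game of kind for any finite number of pursuers in any initial positions.
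\end{abstract}

\section{Introduction}

In a reach-avoid differential game, one team tries to enter a goal region and the other tries to stop it. The first question is which team wins from a given position. Its answer consists of two winning subspaces and a barrier, on which optimal play ends in a tie.

Isaacs \cite{Isaacs} introduced barriers and constructed them by integrating backward from the terminal set. Level-set methods \cite{Mitchell} instead solve a Hamilton--Jacobi--Isaacs (HJI) equation numerically, at a cost that grows rapidly with the number of players.

For simple motion there is also a geometric method, based on the set of points that the evader reaches first. It goes back to Isaacs' example of guarding a target, where equal speeds make this set a half-plane bounded by a perpendicular bisector. Zhao and Ji \cite[Lemma~2]{ZhaoJi} recently proved that the set decides the game whenever no pursuer is slower than the evader. Their proof uses a differential inequality to show that the set, which changes during play, never expands. Ivanov and Koshkin \cite{IK} treat pursuers that have positive capture radii and steer only at discrete times.

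The barrier for three equal-speed pursuers guarding a plane was found by Yan, Shi and Zhong \cite[Theorem~3]{YSZ}. They classify the pursuers that affect the barrier, solve the games with one and two pursuers, and then distinguish cases by which bisector planes touch the target plane. The passage from this geometry to strategies is left implicit. Garcia, Weintraub, Casbeer and Pachter \cite{GWCP} study the game with state feedback and also solve the game of degree. They compute the value as a quotient of determinants, verify the HJI equation, and recover the sphere as the zero set of the value. The side walls of the pursuers' winning subspace are set apart there as a singular surface.

This paper considers the game of kind of \cite{YSZ}, with equal speeds, point capture, and pursuers that observe the evader's current control. We compare the players' distances only on the target plane, taking the center of the sphere as base point. The constant terms in the three comparisons then coincide, and the rest is linear.

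The contributions are as follows. First, the main theorem of \cite{YSZ} is proved by one lemma on strategies and one identity, equation (\ref{key}). No value function, differential inequality or classification of pursuers is needed, and the edges and vertices of the triangle require no separate treatment. Second, the same proof covers one pursuer, and two pursuers with distinct projections. Third, it extends to all finite configurations, which justifies the multi-pursuer construction stated without proof in \cite{YSZ}, once ties are allowed. The tools are classical. The mirror strategy is folklore and is a close relative of parallel pursuit \cite{Psh}, and the linearity of differences of squared distances underlies power diagrams \cite{Aur}. What we add is the short route from these tools to the barrier.

Section~\ref{sec:problem} defines the game. Section~\ref{sec:prelim} reduces it to the sign of one function on the target plane. Section~\ref{sec:barrier} derives the barrier and winning subspaces, and Section~\ref{sec:conclusion} concludes.

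\section{Problem Description}\label{sec:problem}

\subsection{The Game with Equal-Speed Players}

After a rigid motion, the target plane, the play subspace and the goal subspace in $\mathbb{R}^3$ are
\[
\T=\{z=0\},\quad \Omega_{\rm play}=\{z>0\},\quad \Omega_{\rm goal}=\{z<0\}.
\]
Pursuers $P_1,\dots,P_n$, with $n\ge1$, and an evader $E$ move according to
\begin{equation}\label{dyn}
\dot\x_i=\bu_i,\quad \x_i(0)=\p_i,\qquad \dot\x_E=\bu_E,\quad \x_E(0)=\e,
\end{equation}
where the controls are measurable and have Euclidean norm one. The points $\p_i$ are fixed and arbitrary. As in \cite{YSZ}, the evader starts in the play subspace and not at a pursuer, that is, in
\[
\Omega_0=\Omega_{\rm play}\setminus\{\p_1,\dots,\p_n\}.
\]
Capture occurs, and play stops, when $\x_E=\x_i$ for some $i$.

The pursuers use non-anticipative strategies, so their controls at time $t$ may depend on $\bu_E(s)$ for $s\le t$. A guarantee for the pursuers is a strategy that works against every control of $E$. A guarantee for $E$ is a control that works against every motion of the pursuers.

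\subsection{Problem}

There are three mutually exclusive outcomes for $\e\in\Omega_0$.
\begin{itemize}
\item $\e$ is in the \emph{evader winning subspace} $\W_E$ if $E$ can guarantee to enter $\Omega_{\rm goal}$ uncaptured.
\item $\e$ is in the \emph{pursuer winning subspace} $\W_P$ if the pursuers can guarantee that $E$ never reaches $\T$. Thus $E$ is captured in $\Omega_{\rm play}$ or stays there forever.
\item $\e$ is on the \emph{barrier} $\B$ if $E$ can guarantee to reach $\T$ with no earlier capture, and the pursuers can guarantee to capture $E$ at the moment it does so, if not before.
\end{itemize}

\begin{problem}[Game of kind]
Determine $\B$, $\W_P$ and $\W_E$ from $\p_1,\dots,\p_n$.
\end{problem}

\section{Preliminaries}\label{sec:prelim}

\subsection{Evasion Space and Margin}

For $\e\in\Omega_0$, define the \emph{margin} $f$ by
\begin{equation}\label{margin}
f_i(\w)=\|\w-\p_i\|^2-\|\w-\e\|^2,\qquad f=\min_i f_i .
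\end{equation}
The evasion space of \cite{YSZ} is the set $\{f>0\}$. Each $f_i$ is affine with gradient $2(\e-\p_i)$, is positive at $\e$, and vanishes exactly on the plane bisecting $\e$ and $\p_i$.

A bar denotes orthogonal projection onto $\T$. Since $\T$ is a linear subspace,
\begin{equation}\label{affine}
f_i(\w+\bv)=f_i(\w)+2\bv\tr(\bar\e-\bar\p_i)\quad\text{for }\bv\in\T.
\end{equation}
Let $S$ be the convex hull of $\bar\p_1,\dots,\bar\p_n$. A point lies outside a convex polygon, segment or point exactly when a line strictly separates them. Hence
\begin{equation}\label{sep}
\bar\e\notin S\iff \min_i\bv\tr(\bar\e-\bar\p_i)>0\ \text{ for some }\bv\in\T.
\end{equation}

\subsection{Strategies of the Two Teams}

\begin{lemma}[Sign of the margin]\label{lem}
Let $\e\in\Omega_0$. If $f>0$ at some point of $\T$, then $\e\in\W_E$. If $\max_{\T}f=0$, then $\e\in\B$. If $f<0$ on $\T$, then $\e\in\W_P$.
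\end{lemma}

\begin{proof}
Suppose that $\w\in\T$ and $f(\w)\ge0$, and let $E$ run along the ray from $\e$ through $\w$. It passes each point $\q$ of the ray at time $\|\q-\e\|$, and if $f(\q)>0$, no pursuer can be there by then. Each $f_i$ is affine and positive at $\e$, so $f>0$ on $[\e,\w)$. Thus $E$ reaches $\T$ with no earlier capture. If $f(\w)>0$, then $f$ stays positive a little beyond $\w$, and $E$ enters $\Omega_{\rm goal}$ uncaptured.

For the pursuers, let $\sigma_i$ be the reflection in the fixed plane $\{f_i=0\}$, so that $\sigma_i(\e)=\p_i$. Let $P_i$ follow the path $\x_i(t)=\sigma_i(\x_E(t))$. This is admissible, because its velocity is the mirror image of the unit vector $\bu_E(t)$. Capture now occurs as soon as the continuous, initially positive function $f(\x_E(t))$ vanishes. So $E$ never reaches a point with $f<0$, and is captured on arrival at a point with $f=0$.

The three claims follow from these two guarantees.
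\end{proof}

\begin{remark}
Endless play has to count for the pursuers. If $n\le3$, some unit vector $\bu$ satisfies $\bu\tr(\e-\p_i)\ge0$ for all $i$. Then $f>0$ along the whole ray from $\e$ in direction $\bu$, and $E$ can avoid capture forever. Our definition of $\W_P$ is the one used in the proofs of \cite{YSZ}, and \cite{GWCP} treats endless play in the same way.
\end{remark}

\section{Barrier and Winning Subspaces}\label{sec:barrier}

\subsection{One, Two or Three Pursuers Versus One Evader}

A point $\bc\in\T$ is equidistant from all the pursuers if and only if
\[
2\bc\tr(\bar\p_i-\bar\p_1)=\|\p_i\|^2-\|\p_1\|^2,\qquad i=2,\dots,n.
\]
For three pursuers with noncollinear projections, these are two independent linear equations in $\T$, so $\bc$ exists and is unique. A solution also exists for one pursuer, and for two pursuers with distinct projections. The next theorem therefore applies in all three cases.

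\begin{theorem}[Equidistant pursuers]\label{main}
Suppose that a point $\bc\in\T$ is at the same distance $r$ from all the pursuers. Then
\begin{equation}\label{sets}
\begin{aligned}
\B&=\{\e\in\Omega_0\mid \bar\e\in S,\ \|\e-\bc\|=r\},\\
\W_P&=\{\e\in\Omega_0\mid \bar\e\in S,\ \|\e-\bc\|>r\},\\
\W_E&=\Omega_0\setminus(\B\cup\W_P).
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Put $\delta=r^2-\|\e-\bc\|^2$. Then $f_i(\bc)=\delta$ for every $i$, so (\ref{affine}) gives
\begin{equation}\label{key}
f(\bc+\bv)=\delta+2\min_i\bv\tr(\bar\e-\bar\p_i),\qquad\bv\in\T.
\end{equation}
If $\bar\e\notin S$, the minimum is positive for some $\bv$ by (\ref{sep}). Scaling up $\bv$ makes $f(\bc+\bv)>0$, so $\e\in\W_E$ by Lemma~\ref{lem}. If $\bar\e\in S$, the minimum is never positive, so $\max_\T f=f(\bc)=\delta$. Lemma~\ref{lem} then places $\e$ in $\W_E$, $\B$ or $\W_P$ according as $\delta$ is positive, zero or negative.
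\end{proof}

For three noncollinear projections, $S$ is a closed triangle and (\ref{sets}) is Theorem~3 of \cite{YSZ}. The further hypothesis made there, that all three pursuers affect the barrier, need not be assumed.

For two distinct projections, take $\bc$ on the line through them. Then $S$ is a segment and $\B$ is an arc in a vertical plane. The endpoint of the arc above $\bar\p_i$ belongs to $\Omega_0$ exactly when $\p_i\in\Omega_{\rm goal}$. This is Theorem~1 of \cite{YSZ}. For one pursuer, the choice $\bc=\bar\p_1$ gives Lemma~1 of \cite{YSZ}.

\subsection{Extension to Arbitrary Configurations}

Call a nonempty set $J$ of pursuers an \emph{active coalition} if some point $\bc_J\in\T$ is equidistant from the members of $J$ and no other pursuer is strictly closer to it. Let $S_J$ be the convex hull of the members' projections. Let $\B^J,\W_P^J,\W_E^J\subseteq\Omega_0$ be the sets (\ref{sets}) for the game in which only $J$ takes part.

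Part (b) below uses the following standard fact \cite[Ch.~2]{BT}. A feasible linear program with inequality constraints and finite optimal value has an optimal solution. If its constraint normals span the space, the solution can be chosen so that the normals of the tight constraints also span the space.

\begin{theorem}[Any number of pursuers]\label{many}
Let $\p_1,\dots,\p_n$ be arbitrary.

(a) For any family of active coalitions $J$ whose sets $S_J$ cover $S$,
\begin{equation}\label{union}
\B=\bigcup_J\B^J,\quad \W_P=\bigcup_J\W_P^J,\quad \W_E=\bigcap_J\W_E^J .
\end{equation}

(b) The family of all active coalitions has this covering property. If the projections are not all collinear, so does the family of active triples with noncollinear projections.
\end{theorem}

\begin{proof}
(a) If $\bar\e\notin S$, then (\ref{affine}) and (\ref{sep}) give a point of $\T$ with $f>0$, so $E$ wins against the team and against every coalition. Otherwise $\bar\e\in S_J$ for some $J$ in the family. For every such $J$ we have $f\le\min_{i\in J}f_i$, with equality at $\bc_J$. By (\ref{key}) applied to $J$, the right side attains its maximum over $\T$ at $\bc_J$. The two sides thus have the same maximum, and by Lemma~\ref{lem} the team and $J$ have the same outcome. Every coalition of the family with $\bar\e\notin S_J$ loses by Theorem~\ref{main}. This proves (\ref{union}).

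(b) Given a point of $S$, choose $\e\in\Omega_0$ with that projection. By (\ref{affine}) and (\ref{sep}), $f\le\max_i f_i(\mathbf{0})$ on $\T$. Hence the linear program
\[
\max\{s\mid \w\in\T,\ s\le f_i(\w)\text{ for all }i\}
\]
has an optimal solution $(\bc,f(\bc))$. Its tight constraints belong to the pursuers nearest to $\bc$, which form an active coalition $J$. If $\bar\e\notin S_J$, a small step from $\bc$ along a vector given by (\ref{sep}) for $J$ raises every $f_i$ with $i\in J$ and leaves the others above $f(\bc)$. This contradicts optimality, so $\bar\e\in S_J$.

The constraint normals are $(2(\bar\p_i-\bar\e),1)$. A set of them spans $\T\times\mathbb{R}$ exactly when the corresponding projections are not collinear. So if the projections are not all collinear, $\bc$ can be chosen so that $S_J$ is a nondegenerate polygon. Cutting it along diagonals puts $\bar\e$ in the triangle of three members of $J$, and these form an active triple.
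\end{proof}

For projections that are not all collinear, Theorem~\ref{many} is the construction of \cite[Algorithm~1]{YSZ}, with ties allowed in the definition of an active triple. Ties cannot be excluded, as four pursuers at the corners of a horizontal square show. In general position, the triangles $S_J$ form the weighted Delaunay triangulation dual to the power diagram that the pursuers induce on $\T$, and the covering in (b) is a familiar property of that triangulation; see \cite{Aur}.

It remains to recover the explicit answer for three collinear projections \cite[Theorem~2]{YSZ}. Write $\bc_{ij}$ for the point of their common line that is equidistant from $\p_i$ and $\p_j$. The hypotheses below follow from condition (13) of \cite{YSZ} when $P_2$ is the middle pursuer.

\begin{corollary}[Three collinear projections]
Let $n=3$, let $\bar\p_2$ lie strictly between $\bar\p_1$ and $\bar\p_3$, and suppose that $\|\p_2-\bc_{13}\|\le\|\p_1-\bc_{13}\|$. Then (\ref{union}) holds with the two coalitions $\{P_1,P_2\}$ and $\{P_2,P_3\}$.
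\end{corollary}

\begin{proof}
Orient the line from $\bar\p_1$ to $\bar\p_3$. For $i<j$, the function $g_{ij}(\w)=\|\w-\p_i\|^2-\|\w-\p_j\|^2$ increases strictly along it and vanishes at $\bc_{ij}$. By hypothesis $g_{12}(\bc_{13})\ge0$, so $\bc_{12}$ does not lie beyond $\bc_{13}$, and therefore $g_{13}(\bc_{12})\le0$. Thus $\{P_1,P_2\}$ is active, and by symmetry so is $\{P_2,P_3\}$. Their two segments cover $S$, so Theorem~\ref{many}(a) applies.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The spherical barrier of Yan, Shi and Zhong follows from a straight run for the evader, a mirror strategy for the pursuers, and the identity (\ref{key}). Applied to the pursuers nearest to a point of the target plane, the same identity gives the barrier and winning subspaces for every finite configuration. The argument relies on equal speeds, point capture and the pursuers' knowledge of the evader's current control. It makes no claim about pursuers restricted to state feedback, for which we refer to \cite{GWCP}.

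\end{document}
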